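# Optimal Logarithmic Regret for Learning the Correlation Sign of Identical Channels in a Hidden Common Environment

Claude

*Autonomous unpublished manuscript*

***Abstract*—A secondary user senses one of $N$ identical two-state channels per slot. Their common transition matrix is chosen in each slot by a hidden environment that does not react to the user, so the channels may be dependent and nonstationary. We assume that the correlation $p_{11}-p_{01}$ keeps one unknown sign and, when $N\ge4$, is at least $-1/3$. A parameter-free policy then has strict regret $\mathcal O(N\sqrt{n\ln n})$ in $n$ slots, and $\mathcal O(\ln n)$ on separated systems, in which the advantage of the correct sensing rule does not vanish on average. Any policy with subpolynomial regret on all separated systems has regret $\Omega(\ln n)$ on every nondegenerate system, including independent channels with a fixed matrix. For environments driven by a finite ergodic Markov chain, we characterize the exact coefficient of $\ln n$ and attain it with one policy that is given a bound on the separation. For a fixed matrix with smallest entry $\alpha>0$, as that bound tends to zero, the coefficient is within an absolute constant of $2\alpha/|p_{11}-p_{01}|$.**

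***Index Terms*—Restless Multi-Armed Bandit; Dependent Channels; Strict Regret; Asymptotic Optimality**

## I. Introduction

In opportunistic spectrum access, a user repeatedly picks a channel, learns whether it is free, and transmits if it is. For identical two-state channels, the best way to do this often depends only on the sign of their correlation in time. This paper determines the cost of learning that sign when the channels share a hidden influence, such as a varying traffic load or a wideband interferer.

Known Statistics, Independent Channels: A round-robin myopic policy is optimal for any number of positively correlated channels, and for two or three negatively correlated ones [2]–[5]. Other sufficient conditions for myopic optimality are given in [6].

Unknown Statistics, Independent Channels: *Strict regret* is the reward lost relative to the best policy that knows the model. For identical channels it was studied in [7], [8]. Dai, Gai and Krishnamachari [1] obtained $\mathcal O(\ln n)$ with the policy CSE, which compares estimates of $p_{11}$ and $p_{01}$. They conjectured a matching lower bound and asked which other restless bandits admit similar results. For non-identical arms, $\tilde{\mathcal O}(\sqrt n)$ is achievable [9]. Under gap assumptions, logarithmic bounds hold against the optimal policy [10] and against the myopic policy [11].

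Unknown Statistics, Dependent Channels: Wang *et al.* [12] point out that real channels are correlated and that the available regret bounds rely on independence. They use deep reinforcement learning instead. Gafni, Yemini and Cohen [13] allow a global Markov process, but their benchmark chooses arms from the global state and does not track individual channels.

A hidden environment confounds the statistics used by CSE. Let $(p_{01},p_{11})$ alternate between $(0.05,0.1)$ and $(0.9,0.95)$. Every matrix is positively correlated, and the rule for positive correlation is optimal. Yet on any one channel a 1 is followed by a 1 at most a fifth of the time, and a 0 is followed by a 1 at least four fifths of the time.

Contribution: All results assume a fixed correlation sign, with correlation at least $-1/3$ when $N\ge4$. The classes of systems are defined in Section II.

- A simple randomized policy has regret $\mathcal O(N\sqrt{n\ln n})$ in every such environment and $\mathcal O(\ln n)$ in every separated one. It needs no stationarity, mixing or tuning (Theorem 1).
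- For $\Delta$-separated Markov-modulated systems, a variational formula gives the exact coefficient of $\ln n$ among policies with subpolynomial regret on all $\Delta$-separated systems. One policy, given only $N$ and $\Delta$, attains it on every such Markov-modulated system (Theorem 2).
- The coefficient is positive on every nondegenerate system once $\Delta$ is small. On the independent channels of [1], its limit as $\Delta\to0$ is $2\alpha/|p_{11}-p_{01}|+\mathcal O(1)$, uniformly in $N$ and the matrix (Theorem 3).

The lower bound conjectured in [1] therefore holds, on the channels studied there, for every policy that must also cope with a hidden environment. It does not apply to a learner that is promised independence and a fixed matrix, which is the setting in which the conjecture was posed.

Several ideas are borrowed. Proposition 1 adapts the interchange argument of [3], [4] to time-varying matrices. Randomization to cancel an unknown baseline is used in action-centered bandits [14] and stochastically constrained bandits [15], and Theorem 1 is a restless counterpart of the guarantees in [15]. The lower bound uses the change of measure of [16], [17]. The bets in Section III are e-values [18].

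## II. System Model

### A. Two-State RMAB with a Hidden Environment

An *environment* is a random sequence $\mathcal E=(\mathbf P_0,\mathbf P_1,\dots)$ of $2\times2$ stochastic matrices, where $\mathbf P_0$ has equal rows. Given $\mathcal E$, the $N\ge2$ channels are independent. The state $S_i(0)\in\{0,1\}$ is drawn from a row of $\mathbf P_0$, and $S_i(t)$ is drawn from row $S_i(t-1)$ of $\mathbf P_t$. In each slot $t\ge1$ the user senses one channel and receives its state $Y_t$ as reward. Nothing else is observed.

A *system* is a law of $\mathcal E$. Write

$$\lambda_t=p_{11}(t)-p_{01}(t),\qquad \alpha_t=\text{smallest entry of }\mathbf P_t,\qquad g_t=|\lambda_t|\,\alpha_{t-1}.$$

A system has *sign* $+$ if $\lambda_t\ge0$ for all $t$. It has *sign* $-$ if $\lambda_t\le0$ for all $t$ and, when $N\ge4$, also $\lambda_t\ge-1/3$. **Every system in this paper is assumed to have a sign**, denoted by $\sigma$. We use three subclasses.

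- For $0<\Delta\le1/9$, a system is *$\Delta$-separated* if, for all $t\ge0$ and $k\ge1$,
$$\mathbb E[g_{t+1}+\dots+g_{t+k}\mid \mathbf P_0,\dots,\mathbf P_t]\ge\Delta k-1 .$$
Those of sign $s$ form the class $\mathcal C^s_\Delta$. It is nonempty, since a constant matrix with entries $1/3$ and $2/3$ has $g_t=1/9$. *Separated* means $\Delta$-separated for some $\Delta$.
- A system is *nondegenerate* if $\alpha_t$ $(t\ge0)$ and $|\lambda_t|$ $(t\ge1)$ are bounded below by a positive constant. It is then separated.
- A nondegenerate system is *Markov-modulated* if $\mathbf P_t$, $t\ge1$, is a fixed function of a stationary, irreducible, aperiodic finite Markov chain $H_t$, and the channels start in steady state. That is, $\mathbf P_0$ records the law of $S_i(0)$ given $(H_t)_{t\le0}$. The pair $(H_t,S(t))$ is then a stationary chain that mixes geometrically.

A constant $H_t$ gives the model of [1] with a stationary start.

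The regret $r^\pi_\theta(n)$ of policy $\pi$ on system $\theta$ is the expected $n$-slot reward of the best policy that is told $\mathcal E$ in advance, minus that of $\pi$. A policy is *$\Delta$-consistent* if its regret is $o(n^a)$ for every $a>0$ on every $\Delta$-separated system.

### B. Myopic Policy

The user keeps one list of the channels for each sign $s$, initially $(1,\dots,N)$. After every slot, the sensed channel is moved to the front if it was free and to the back if it was busy. The list for sign $-$ is then reversed. The policy $\pi_s$ senses the front of list $s$. Thus $\pi_+$ stays on a channel exactly after a 1, and $\pi_-$ stays exactly after a 0.

A slot $t\ge2$ *opposes* $\pi_s$ if the user stays when $\pi_s$ would switch, or switches when $\pi_s$ would stay. Each such slot opposes exactly one of the two policies.

Given $\mathcal E$ and the user's history, the channel states are independent. Let $\omega(t)$ be the vector of their means, or *beliefs*, in the order of list $\sigma$. Beliefs evolve by the map $z\mapsto p_{01}(t)+\lambda_tz$. Hence, under any policy,
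$$1-\alpha_t\ge\omega_1(t)\ge\dots\ge\omega_N(t)\ge\alpha_t.$$
If the user senses position $j$ in slot $t$, put $\delta_t=\omega_1(t)-\omega_j(t)$.

Compare the channel sensed in slot $t-1$ with any other channel, whose belief in that slot was $z$. Their beliefs in slot $t$ satisfy

$$(2Y_{t-1}-1)(\omega_{\rm stay}-\omega_{\rm other})=\lambda_t|Y_{t-1}-z|,\qquad \alpha_{t-1}\le z\le1-\alpha_{t-1}.\tag{1}$$

Fix $\mathcal E$ and the horizon $n$. Let $W_t(\omega)$ be the expected reward of $\pi_\sigma$ in slots $t,\dots,n$ when the listed channels have beliefs $\omega$, not necessarily sorted. It is affine in each coordinate. Define the *loss*
$$A_t=W_t(\omega(t))-W_t(\omega'(t)),$$
where $\omega'(t)$ is $\omega(t)$ with the sensed entry moved to the front.

**Proposition 1:** The policy $\pi_\sigma$ is optimal given $\mathcal E$, and every policy satisfies $r^\pi_\theta(n)=\mathbb E\sum_{t\le n}A_t$. Moreover:

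(a) $(1-\omega_2(t))^{N-2}\delta_t\le A_t\le\min\{2,\,2N\delta_t\}$.

(b) If all $|\lambda_t|\le\rho\le1/3$, then $(1-3\rho)\delta_t\le A_t\le\delta_t/(1-2\rho)$.

(c) $W_t$ varies by at most $N^2/2$ over the rearrangements of any binary vector.

*Proof:* Let $V_t(z)$ be $W_{t+1}$ evaluated at $(p_{01}(t+1)+\lambda_{t+1}z_i)_i$, with this vector reversed if $\sigma=-$. Then $W_{n+1}=0$ and
$$W_t(\omega)=\omega_1+\omega_1V_t(1,\omega_2,\dots,\omega_N)+(1-\omega_1)V_t(\omega_2,\dots,\omega_N,0).$$

For a multi-affine $F$, call $F(u,1,0,v)-F(u,0,1,v)$ a *swap gap*. Replacing adjacent entries $(x,x')$ by $(x',x)$ lowers $F$ by $x-x'$ times a swap gap. Each swap gap of $V_t$ is $|\lambda_{t+1}|$ times one of $W_{t+1}$. Each swap gap of $W_t$ that does not involve position 1 is a convex combination of swap gaps of $V_t$. The remaining one is
$$D_t(v)=W_t(1,0,v)-W_t(0,1,v)=1+V_t(1,0,v)-V_t(1,v,0).$$
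We bound all swap gaps by backward induction in three cases, which cover every system.

*Case $\sigma=+$.* We claim that the gaps lie in $[0,1]$. Nonnegative gaps of $V_t$ give $D_t\le1$. Now consider two users who follow $\pi_+$ around the same circle of channels, starting one step apart. Each advances one step per failure, and once they meet they move together. The user behind therefore fails at most once more than the other. This gives
$$W_t(z,x)\le1+W_t(x,z)\qquad(x\in[0,1],\ z\in[0,1]^{N-1})$$
for all $t$, and the same inequality for $V_t$. Hence $D_t(v)\ge1+V_t(0,1,v)-V_t(1,v,0)\ge0$. In a binary vector, moving a 1 to the front loses nothing, and moving a 0 to the front loses at most 1. So $A_t\le1$.

*Case $N\le3$.* The gaps again lie in $[0,1]$, because $V_t(1,v,0)-V_t(1,0,v)$ involves at most one swap. Also $A_t\le2$.

*Case $|\lambda_t|\le\rho\le1/3$.* Put $\kappa=1/(1-2\rho)\le3$. If $W_{t+1}$ is $\kappa$-Lipschitz in the supremum norm, then $V_t$ is $\rho\kappa$-Lipschitz. The recursion then gives $W_t$ the Lipschitz constant $(1+\rho\kappa)+\rho\kappa=\kappa$. Therefore $|D_t-1|\le3\rho$, all gaps lie in $[0,2]$, and $A_t\le\kappa\delta_t\le1$.

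In every case, $A_t$ is a sum over $i<j$ of $\omega_i(t)-\omega_j(t)$ times a gap in $[0,2]$. The term $i=1$ equals $\delta_tD_t(v)$, where all entries of $v$ are at most $\omega_2(t)$. Since $D_t$ is multi-affine and nonnegative with $D_t(0)=1$, we have $D_t(v)\ge\prod_i(1-v_i)$. This proves (a) and (b). The best and worst arrangements of a binary vector are at most $N^2/4$ swaps apart, which proves (c).

Finally, given $\mathcal E$, the history and the action, $Y_t+W_{t+1}(\omega(t+1))$ has mean $W_t(\omega(t))-A_t$. Summing over $t$ proves the regret identity and the optimality of $\pi_\sigma$. □

For $N\ge3$, the channel in position 2 was not sensed in slot $t-1$, so $1-\omega_2(t)\ge g_t$. Together with (1) and Proposition 1(a), this shows that for all $N$,

$$\text{slot }t\text{ opposes }\pi_\sigma\quad\Longrightarrow\quad\delta_t\ge g_t\ \text{ and }\ A_t\ge g_t^{N-1}.\tag{2}$$

*Remark 1:* Since $\pi_\sigma$ does not use $\mathcal E$, our regret equals the usual strict regret against a genie who knows only the law of the system.

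## III. Sensing Policies

Both policies below sense an arbitrary channel in slot 1 and update both lists after every slot.

### A. A Parameter-Free Policy

The subroutine $\mathrm{SIGN}(\ell)$ starts from $Z_0=0$ and repeats the following step.

- With probability $1/2$, stay on the last sensed channel and set $\zeta=1$.
- Otherwise, pick one of the two lists uniformly, sense the channel at the end opposite to the last sensed channel, and set $\zeta=-1$.
- Add $\zeta(2Y_{t-1}-1)(2Y_t-1)$ to $Z$.

It returns the sign of $Z_k$ at the first step $k$ with $|Z_k|\ge2\sqrt{k\ell}$. If this has not happened after $\lfloor e^\ell\rfloor$ steps, it stops undecided.

**Algorithm 1** Randomized Sampling and Commitment

For $\ell=1,2,4,8,\dots$:

1. Run $\mathrm{SIGN}(\ell)$.
2. If it returns a sign $\hat\sigma$, follow $\pi_{\hat\sigma}$ for $\lfloor e^\ell\rfloor$ slots.

### B. An Asymptotically Optimal Policy

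The second policy searches for the experiment that gives the most evidence per unit of regret. Fix $\Delta$.

A *bet for sign $s$* consists of a length $L$ and finitely many triples $(w_k,\pi_k,f_k)$. Here $w$ is a rational probability vector, $\pi_k$ is a deterministic $L$-slot policy, and $f_k$ is a positive rational function on $\{0,1\}^L$. We require

$$\sum_kw_k\,\mathbb E_\nu^{\pi_k}f_k(Y_1,\dots,Y_L)\le2^{-N}\qquad\text{for all }\nu\in\mathcal C_\Delta^{-s}.\tag{3}$$

To run a bet, draw $k$ from $w$ and play $\pi_k$ for $L$ slots, ignoring all earlier observations. The *payoff* is the value of $f_k$ on the outcomes.

Suppose a bet $\tau$ is run from slot 1 on the true system. Let $m(\tau)$ be its expected log payoff, and let $r(\tau)\ge0$ be its $L$-slot regret. *Restarted* $\pi_s$ means $\pi_s$ run with a separate list that begins at $(1,\dots,N)$.

Enumerate the countably many bets for each sign, beginning with a one-slot bet of constant payoff $2^{-N}$. The *size* of a bet is the largest of its index, its length and $\max|\ln f_k|$. Put
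$$b_j=N+\lceil\ln\ln(j+2)\rceil,\qquad h(t)=\ln t+2\ln\ln(t+2).$$

**Algorithm 2** Calibrated Betting

Set $\Lambda_+=\Lambda_-=0$, $i=j=0$ and $\hat\sigma=+$. Repeat the following, with $t$ denoting the next slot.

1. If $i\ge2\ln t$ or $\Lambda_{\hat\sigma}\ge h(t)$, follow $\pi_{\hat\sigma}$ for one slot. Otherwise increase $j$ by one and perform round $j$, using step 2 or step 3.
2. *Calibration round, when $j$ is a cube.*
   - Increase $i$ by one. Set $\hat\sigma=\mathrm{SIGN}(i)$, taking $+$ if it is undecided.
   - For each bet for $\hat\sigma$ of size at most $b_j$, run it $i$ times, and run restarted $\pi_{\hat\sigma}$ for the same length $i$ times.
   - Let $\hat m$ be the bet's average log payoff. Let $\hat r$ be the positive part of its average shortfall in reward relative to the restarted policy.
   - Select a bet $\hat\tau$ that maximizes $\hat m/(\hat r+N^2+1)$.
3. *Betting round, for all other $j$.* Follow $\pi_{\hat\sigma}$ for $b_j$ slots, run $\hat\tau$ once, and add its log payoff to $\Lambda_{\hat\sigma}$.

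*Remark 2:* Algorithm 1 stores only two lists and a few counters. Algorithm 2 serves to show that the optimal coefficient is attainable, and we make no claim about its computational cost.

## IV. Regret Analysis

For a deterministic policy, let $K_n^\pi(\theta,\nu)$ be the relative entropy between the laws of $(Y_1,\dots,Y_n)$ under $\theta$ and $\nu$. For a randomized policy, average it over the random seed. For $\theta$ of sign $\sigma$, define

$$c_\Delta(\theta)=\sup\Big\{c>0:\ \text{some }\nu\in\mathcal C_\Delta^{-\sigma}\text{ has }\ \sup_{\pi,n}\big[cK_n^\pi(\theta,\nu)-r_\theta^\pi(n)\big]<\infty\Big\},\tag{4}$$

with $\sup\emptyset=0$. This is the regret that must be paid per unit of evidence against the hardest system of the opposite sign. The inner supremum is unchanged if it is restricted to deterministic policies.

**Theorem 1:** There is an absolute constant $C$ such that, for $n\ge2$, Algorithm 1 has regret at most $CN\sqrt{n\ln n}$ on every system with a sign. On every $\Delta$-separated system, its regret is also at most
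$$C\min\{N,\Delta^{-1}\}\,\Delta^{-1}\ln n .$$

**Theorem 2:** Fix $N\ge2$ and $\Delta\in(0,1/9]$.

(a) Every $\Delta$-consistent policy satisfies, on every nondegenerate $\Delta$-separated system $\theta$,
$$\liminf_{n\to\infty}\frac{r_\theta^\pi(n)}{\ln n}\ge c_\Delta(\theta).$$

(b) Algorithm 2 is $\Delta$-consistent. On every Markov-modulated $\Delta$-separated system $\theta$, it satisfies
$$\lim_{n\to\infty}\frac{r_\theta^\pi(n)}{\ln n}=c_\Delta(\theta)<\infty .$$

The proofs use one standard fact and three lemmas.

**Fact 1** (Azuma–Hoeffding and Ville inequalities): A submartingale $X$ with $X_0=0$ and increments in $[-b,b]$ satisfies $\mathbb P\{X_k\le-x\}\le e^{-x^2/(2kb^2)}$. A nonnegative supermartingale that starts at 1 ever reaches $x$ with probability at most $1/x$.

**Lemma 1:** Let $\mathrm{SIGN}(\ell)$, $\ell\ge1$, start at a stopping time. Conditionally on the user's history, the following hold.

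(a) It returns $-\sigma$ with probability at most $e^{-\ell}$.

(b) If $M$ of its steps fall within the horizon, its expected loss is at most $\min\{2\,\mathbb EM,\ 4N(1+2\sqrt{\ell\,\mathbb EM})\}$.

(c) On a $\Delta$-separated system, its expected duration is $\mathcal O(\ell/\Delta^2)$, with an absolute constant.

*Proof:* By (1), given $\mathcal E$ and the history, the increment of $\sigma Z$ in slot $t$ has mean
$$d_t\ge\max\{g_t,\ (\omega_1(t)-\omega_N(t))/2\}.$$
Fact 1 and a union bound give error probability at most $e^{\ell}e^{-2\ell}$, which proves (a).

Whether or not $M$ is truncated at the horizon, optional stopping and Jensen's inequality give
$$\mathbb E\sum d_t=\mathbb E[\sigma Z_M]\le1+2\sqrt{\ell\,\mathbb EM}.$$
Proposition 1(a) gives $A_t\le\min\{2,4Nd_t\}$, which proves (b).

For (c), let $M$ be the full duration and divide time into windows of $k=\lceil2/\Delta\rceil$ slots. Given the past matrices, the future matrices are independent of the user's history. Each window that is begun therefore has conditional expected sum of $g_t$ at least 1. The unused part of the last window contributes at most $k$. Hence
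$$\mathbb EM/k-k\le1+2\sqrt{\ell\,\mathbb EM},$$
and so $\mathbb EM=\mathcal O(k^2\ell)$. □

The next lemma converts (4) into a single finite experiment that works against all systems of the opposite sign.

**Lemma 2:** If $\theta$ has sign $\sigma$ and $c>c_\Delta(\theta)$, then some bet $\tau$ for $\sigma$ satisfies
$$c\,m(\tau)\ge r(\tau)+N^2+1 .$$

*Proof:* The class $\mathcal C=\mathcal C_\Delta^{-\sigma}$ is convex and weakly compact. Indeed, it consists of laws on a compact metric space, and separation says that
$$\int(g_{t+1}+\dots+g_{t+k}-\Delta k+1)\,\varphi\,d\nu\ge0$$
for all $t,k$ and all continuous $\varphi(\mathbf P_0,\dots,\mathbf P_t)\ge0$.

Put $B=N^2+1+cN\ln2$. On a finite set, the relative entropy of $p$ from $q$ equals $\sup_{f>0}(\mathbb E_p\ln f-\mathbb E_qf+1)$. Since $c>c_\Delta(\theta)$, for each $\nu\in\mathcal C$ there are a length $L$, a deterministic $\pi$ and a positive $f$ such that
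$$\Phi(\nu):=c\big(\mathbb E_\theta^\pi\ln f-\mathbb E_\nu^\pi f+1\big)-r_\theta^\pi(L)>B+N^2/2 .$$
Each such $\Phi$ is affine and continuous in $\nu$. By compactness, finitely many of these inequalities cover $\mathcal C$.

Extend the corresponding policies to a common length by appending $\pi_\sigma$, and let the payoffs ignore the added outcomes. By Proposition 1(c), this adds at most $N^2/2$ to each regret. The resulting functions satisfy $\max_k\Phi_k>B$ throughout $\mathcal C$. The minimax theorem now gives weights $w$ with
$$\min_{\nu\in\mathcal C}\sum_kw_k\Phi_k(\nu)>B.$$

Let $Q=\max_{\nu\in\mathcal C}\sum_kw_k\mathbb E_\nu^{\pi_k}f_k$. The payoffs $f_k/(2^NQ)$ satisfy (3). Since $\ln Q\le Q-1$, they also give $c\,m-r>N^2+1$. This inequality is strict, so we may shrink the payoffs slightly and then make all the data rational. □

**Lemma 3:** Let a bet start after a stopping time $t$.

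(a) If it is a bet for $s$ and the system lies in $\mathcal C_\Delta^{-s}$, its conditional expected payoff is at most 1.

(b) Suppose it ends within the horizon. Its conditional expected loss is at most $N^2$ plus its conditional expected shortfall in reward relative to restarted $\pi_\sigma$ over the same slots.

*Proof:* For (a), condition also on $\mathbf P_0,\dots,\mathbf P_t$ and $S(t)$. Prefix the remaining matrices with an initial matrix whose entries are all $1/2$. The conditional law of this sequence lies in $\mathcal C_\Delta^{-s}$ almost surely, because the prefix can only increase the first value of $g$. In the prefixed system, the initial state equals $S(t)$ with probability $2^{-N}$, independently of the matrices. The claim follows from (3).

For (b), the expected loss telescopes. It equals the expected value of $W$ at the start of the bet, minus the expected reward, minus the expected value of $W$ at the end. By multi-affinity, $W$ may be evaluated at the actual states in list order. The same expression is zero for restarted $\pi_\sigma$. The two runs face the same channel states, so by Proposition 1(c) their boundary terms differ by at most $N^2/2$ at each end. □

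*Proof of Theorem 1:* Epoch $\ell$ lasts at least $\lfloor e^\ell\rfloor$ slots. Only epochs with $\ell\le2\ln(n+1)$ can therefore begin by slot $n$. Following $\pi_\sigma$ incurs no loss. By Lemma 1(a), following the wrong policy costs at most 2 per epoch in expectation.

By Lemma 1(b) with $M\le n$, the sign test in epoch $\ell$ costs $\mathcal O(N\sqrt{\ell n})$. On a $\Delta$-separated system, Lemma 1(b) and (c) also bound its cost by $\mathcal O(\min\{\ell/\Delta^2,N\ell/\Delta\})$. Summing over $\ell=1,2,4,\dots$ gives both bounds. □

*Proof of Theorem 2(a):* Take any $c$ and $\nu$ admitted in (4). Let $U_n$ count the slots up to $n$ that oppose $\pi_\sigma$. Put $k=\lceil2/\Delta\rceil$ and $F=\{U_n\le n/(4k)\}$.

Under $\theta$, the values $g_t$ are bounded below. By (2) and consistency, $\mathbb E_\theta U_n=o(n)$, so $\mathbb P_\theta(F)\to1$.

Under $\nu$, apply Fact 1 to windows of $k$ slots. It gives $\sum_{t\le n}g_t\ge n/(2k)$ except with probability $e^{-\Omega(n)}$. Suppose this inequality and $F$ both hold, and $n$ is large. Since $g_t\le1/2$, the sum of $g_t$ over the slots that oppose $\pi_{-\sigma}$ is at least $n/(4k)$. By (2) and convexity, the total loss is then at least $n(4k)^{1-N}$. Markov's inequality and consistency give
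$$\mathbb P_\nu(F)\le(4k)^{N-1}\,r_\nu^\pi(n)/n+e^{-\Omega(n)}\le n^{-1+o(1)}.$$

By data processing,
$$K_n^\pi(\theta,\nu)\ge\mathbb P_\theta(F)\ln\frac1{\mathbb P_\nu(F)}-\ln2\ge(1-o(1))\ln n.$$
The choice of $c$ and $\nu$ gives $r_\theta^\pi(n)\ge cK_n^\pi(\theta,\nu)-\mathcal O(1)$. Taking the supremum over $c$ completes the proof. □

*Proof of Theorem 2(b):* Constants here may depend on $N$, $\Delta$ and the system. Finiteness of $c_\Delta(\theta)$ follows from part (a) and Theorem 1.

*Consistency.* Consider any $\Delta$-separated system. By Lemma 1(a), Lemma 1(c) and Markov's inequality, calibration $i$ produces the wrong sign with probability $\mathcal O(ie^{-i})$. By Lemma 3(a), $e^{\Lambda_{-\sigma}}$ is a supermartingale indexed by rounds. The probability that step 1 uses the wrong sign in slot $t$ is therefore at most
$$e^{-h(t)}+\sum_{i\ge2\ln t}\mathcal O(ie^{-i}).$$
This is summable in $t$, so step 1 has expected loss $\mathcal O(1)$.

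A round begins only when $i<2\ln t$. By slot $n$ there are thus $\mathcal O(\ln n)$ calibrations and $\mathcal O(\ln^3n)$ betting rounds. Calibration $i$ has expected length $\mathcal O(i\,b_{i^3}^2)=\mathcal O(i^{3/2})$, and a betting round has length at most $2b_n$. The regret is $\mathcal O(\ln^4n)$, which proves consistency.

*Accuracy of calibration.* Now let $\theta$ be Markov-modulated. Fix $c>c_\Delta(\theta)$ and $0<\epsilon<1/c$. With $b=b_{i^3}$, call calibration $i$ *accurate* if $\hat\sigma=\sigma$ and every $\hat m$ and $\hat r$ is within $b^{-2}$ of $m(\tau)$ and $r(\tau)$, respectively.

Each average is taken over $i$ runs, and the value of a run is bounded by $b$. By geometric mixing of $(H_t,S(t))$, the Doob martingale of their sum has increments $\mathcal O(b)$. Its initial value is within $\mathcal O(b)$ of $i$ times the stationary mean. By Fact 1, calibration $i$ is inaccurate with conditional probability
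$$\mathcal O\big(ie^{-i}+b\,e^{-\Omega(i/b^6)}\big).$$
It governs $\mathcal O(i^2)$ betting rounds, each with length and absolute log payoff $\mathcal O(b)$. The betting rounds that follow inaccurate calibrations therefore contribute $\mathcal O(1)$ in expectation to the loss, to $\Lambda_\sigma$, and to the number of rounds.

In an accurate calibration, each estimated ratio is within $2/b$ of $m(\tau)/(r(\tau)+N^2+1)$. For large $i$, the bet of Lemma 2 is among the candidates. The selected bet then has true ratio at least $1/c-4/b$.

*Cost of betting.* Call betting round $j$ *good* if $j\ge j_0$ and the latest calibration was accurate. Put $R_j=r(\hat\tau)+N^2+1$. After the first $b_j$ slots of the round, the conditional law of $(H_t,S(t))$ is within $e^{-\Omega(b_j)}$ of stationarity. The expected log payoff and the expected shortfall are thus $m(\hat\tau)+o(1)$ and $r(\hat\tau)+o(1)$ as $j\to\infty$.

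Choose $j_0$ large. Conditionally on the history at the start of a good round:

- the expected increase of $\Lambda_\sigma$ is at least $(1/c-\epsilon)R_j$;
- by Lemma 3(b), the expected loss is at most $R_j$ if the round ends by slot $n$.

The length of a betting round is known when it starts. At most one crosses the horizon, and it costs at most $2b_n$.

A bet for $\sigma$ is placed in a betting round only when $\Lambda_\sigma<h(t)$. So $\Lambda_\sigma\le h(n)+b_n$ after all rounds begun by slot $n$ have finished. Summing the conditional expectations over these rounds gives
$$(1/c-\epsilon)\ \mathbb E\sum_{j\text{ good}}R_j\le h(n)+b_n+\mathcal O(1)=(1+o(1))\ln n.\tag{5}$$

*Cost of calibration.* Since $R_j\ge1$, (5) shows that the number $J$ of rounds begun by slot $n$ has mean $\mathcal O(\ln n)$. The expected total length of the calibrations is
$$\mathcal O\Big(\mathbb E\sum_{i\le J^{1/3}}i^{3/2}\Big)=\mathcal O\big((\mathbb EJ)^{5/6}\big)=o(\ln n).$$

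Altogether, $\limsup_nr_\theta^\pi(n)/\ln n\le(1/c-\epsilon)^{-1}$. Let $\epsilon\downarrow0$ and $c\downarrow c_\Delta(\theta)$. Part (a) gives the matching lower bound. □

## V. Evaluation of the Optimal Coefficient

The class $\mathcal C_\Delta^{-\sigma}$ grows as $\Delta$ decreases, so $c(\theta)=\lim_{\Delta\downarrow0}c_\Delta(\theta)$ exists.

**Theorem 3:** (a) If $\theta$ is nondegenerate, with $\alpha_t\ge\alpha>0$ and $|\lambda_t|\le\rho<1$ for all $t$, then
$$c(\theta)\ge\frac{2\alpha}{\rho}(1-\rho)^2\max\{\alpha^{N-2},\,1-3\rho\}>0 .$$

(b) Let $\theta$ consist of independent stationary channels with a fixed matrix whose smallest entry is $\alpha>0$. Assume $p_{11}\ne p_{01}$, and $p_{11}-p_{01}\ge-1/3$ if $N\ge4$. Then, for an absolute constant $C$,
$$\frac{2\alpha}{|p_{11}-p_{01}|}-5\ \le\ c(\theta)\ \le\ \frac{2\alpha}{|p_{11}-p_{01}|}+C .$$

*Proof of (a):* We build a system of sign $-\sigma$ that looks exactly like $\theta$ to a user who follows $\pi_\sigma$. We work conditionally on the true environment $\mathcal E$. Averaging over $\mathcal E$ at the end preserves the sign and the separation, and by convexity it preserves the bound on relative entropy. Let $G(y)$ be the probability that $\pi_\sigma$ observes the string $y$.

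*Step 1: Distance from $G$.* Take a deterministic policy $\pi$, and let $\theta^\pi(y)$ be its outcome law. Let $\tilde\omega(t)$ be the belief vector that a follower of $\pi_\sigma$ would hold after the same outcomes. The conditional success probability under $G$ is $\tilde\omega_1(t)$. Put
$$u_t=\delta_t+\|\omega(t)-\tilde\omega(t)\|_\infty .$$
The success probabilities under $\theta^\pi$ and $G$ differ by at most $u_t$.

Delete the sensed entry from $\omega(t)$ and the first entry from $\tilde\omega(t)$. Because $\omega(t)$ is sorted, the remaining vectors differ by at most $u_t$. Both then receive the same outcome in the same position and undergo the same affine map. Hence $u_{t+1}\le\delta_{t+1}+\rho u_t$, with $u_1=0$. It follows that
$$\sum u_t^2\le(1-\rho)^{-2}\sum\delta_t^2 .$$

By (1), $\delta_t\le\rho(1-\alpha)$. For $p,q\in[\alpha,1-\alpha]$, the Bernoulli relative entropy is at most $(p-q)^2/(2\alpha(1-\alpha))$. The chain rule now gives

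$$\mathbb E_\theta^\pi\ln\frac{\theta^\pi(Y)}{G(Y)}\le\frac{\rho}{2\alpha(1-\rho)^2}\,\mathbb E\sum_{t\le n}\delta_t .\tag{6}$$

*Step 2: The alternative system.* Simulate $\pi_\sigma$ on a private copy of the channels. Since $\alpha_t\ge\alpha$, each transition can be generated by first resetting the channel to a fair bit with probability $2\alpha$, and using the residual transition matrix otherwise.

Divide time into blocks of three slots. *Mark* a block if every channel is reset in all three slots and an independent coin of bias $\xi\in(0,1)$ shows heads. Blocks are marked independently, with probability $\xi(2\alpha)^{3N}$.

In a marked block, the three state vectors in list order are independent and uniform, and later outcomes depend on them only through the third. Call the first two slots of a marked block its *pair*. Given the marks and all outcomes outside the pairs, the outcomes in the pairs are therefore independent fair bits.

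Define the environment of $\nu$ as follows, with any fixed initial matrix. Outside the pairs, set $p_{01}(t)=p_{11}(t)$ equal to the simulated outcome, so that all channels take that value. For each pair, choose one of two options with equal probability.

- *Live pair.* Use $(p_{01},p_{11})=(\frac12,\frac12)$ and then $(\frac12+\frac\sigma6,\frac12-\frac\sigma6)$. The first outcome is fair. The second has mean $\frac12$ after a switch and $\frac12\pm\frac16$ after a stay. Let $\chi$ be the law of these two outcomes under $\pi_\sigma$.
- *Compensating pair.* Draw two bits from the probability law $\frac12-\chi$ on $\{0,1\}^2$. Force all channels to take these two values in turn.

All correlations are $0$ or $-\sigma/3$, so $\nu$ has sign $-\sigma$. A live pair contributes $1/6$ to $\sum g_t$. Any $k$ consecutive slots contain at least $(k-4)/3$ full blocks, and whether these contain live pairs is independent of the earlier matrices. Thus $\nu\in\mathcal C_\Delta^{-\sigma}$ for $\Delta=\xi(2\alpha)^{3N}/36$.

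*Step 3: Its likelihood.* Fix a string $y$, which also fixes the actions of $\pi$. Condition on the marks. Each complete pair contributes a factor $1/4$ to $G(y)$. It contributes the same factor to $\nu^\pi(y)$ unless its second slot opposes $\pi_\sigma$. In that case it contributes at least $\frac14-\frac1{24}=\frac56\cdot\frac14$. A pair cut by the horizon contributes $1/2$ to both, and the remaining factor is also the same for both.

The marking coins are independent of the simulation. If $U_n$ counts the slots that oppose $\pi_\sigma$, averaging over these coins gives
$$\nu^\pi(y)\ge(1-\xi/6)^{U_n}G(y)\ge e^{-\xi U_n}G(y).$$
Let $g>0$ be a lower bound on $g_t$ under $\theta$. By (2), $U_n\le\sum\delta_t/g$. Combining this with (6),
$$K_n^\pi(\theta,\nu)\le\Big(\frac\rho{2\alpha(1-\rho)^2}+\frac\xi g\Big)\,\mathbb E\sum_{t\le n}\delta_t .$$
Proposition 1 gives $r_\theta^\pi(n)\ge\max\{\alpha^{N-2},1-3\rho\}\,\mathbb E\sum\delta_t$. Substituting into (4) and letting $\xi\downarrow0$ proves (a).

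*Proof of (b):* Put $\rho=|p_{11}-p_{01}|$. The bound in (a) is at least $(2\alpha/\rho)(1-5\rho)\ge2\alpha/\rho-5$. For the upper bound, we exhibit a policy that collects evidence at the required price.

All beliefs lie in an interval of length $\rho$ with an endpoint $p_*\in\{\alpha,1-\alpha\}$. Every outcome therefore satisfies, conditionally on the past and the action,
$$\mathbb E(Y_t-p_*)^2\le v:=\alpha(1-\alpha)+\rho.$$
Call slot $t$ an *opportunity* if the beliefs computed under $\theta$ satisfy
$$s_t:=\omega_1(t)-\omega_N(t)\ge d:=\rho\max\{\tfrac12,\,1-\alpha-\rho\}.$$
Every belief $z$ has $\max\{z,1-z\}\ge d/\rho$. By (1), each slot $t\ge2$ is thus an opportunity with probability at least $\alpha$.

Consider the policy that follows $\pi_\sigma$, except that at each opportunity it senses the back of list $\sigma$ with probability $\epsilon$. Let $I_t$ indicate this choice. For $0<\beta\le1/2$, put
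$$x_t=-\beta(I_t-\epsilon)(Y_t-p_*)$$
at opportunities, and $x_t=0$ in other slots.

One end of the list holds the last sensed channel. By (1), under any system $\nu$ of sign $-\sigma$, the back is at least as likely to be free as the front. Hence $\mathbb E_\nu\prod_t(1+x_t)\le1$, and the variational formula for relative entropy gives
$$K_n^\pi(\theta,\nu)\ge\mathbb E_\theta\sum_{t\le n}\ln(1+x_t).$$

For $|x|\le\beta$, we have $\ln(1+x)\ge x-(\frac12+\beta)x^2$. Under $\theta$, at an opportunity, $x_t$ has conditional mean $\epsilon(1-\epsilon)\beta s_t$ and second moment at most $\epsilon(1-\epsilon)\beta^2v$. The conditional mean of $\ln(1+x_t)$ is therefore at least
$$\epsilon(1-\epsilon)\,\beta s_t\Big[1-\big(\tfrac12+\beta\big)\frac{\beta v}{d}\Big].$$

By Proposition 1, the expected loss in that slot is at most $\epsilon\kappa s_t$. Here $\kappa=1/(1-2\rho)$ if $\rho\le1/3$. If $\rho>1/3$ we take $\kappa=12$, since $s_t\ge1/6$. The expected number of opportunities grows linearly in $n$. Letting $\epsilon\downarrow0$ in (4), we obtain
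$$c(\theta)\le\frac{\kappa}{\beta\,[\,1-(\frac12+\beta)\beta v/d\,]}$$
whenever the bracket is positive.

If $\rho\le\alpha/100$, take $\beta=\rho/\alpha$. Then
$$\frac{\beta v}d\le\frac{1-\alpha+\beta}{1-\alpha-\rho}=1+\mathcal O(\beta),\qquad\kappa=1+\mathcal O(\beta),$$
with absolute constants, and the bracket exceeds $2/5$. So $c(\theta)\le2/\beta+\mathcal O(1)$.

If $\rho>\alpha/100$, then $v/d\le202$. Taking $\beta=1/400$ bounds $c(\theta)$ by an absolute constant. □

*Remark 3:* By Theorems 2(a) and 3(a), a policy with subpolynomial regret on all separated systems has regret $\Omega(\ln n)$ on every nondegenerate system. Algorithm 1 therefore has the optimal order in $n$ on each of these systems.

## VI. Conclusion

Logarithmic strict regret for identical two-state channels does not require independence or stationarity. It holds in every separated hidden environment with a fixed correlation sign, provided the correlation is at least $-1/3$ when $N\ge4$. Logarithmic regret is also necessary on every nondegenerate system, because an environment of the opposite sign can reproduce exactly what the optimal policy observes. For Markov-modulated systems, (4) gives the exact coefficient. For a fixed matrix, its limit as $\Delta\to0$ is $2\alpha/|p_{11}-p_{01}|$ up to an absolute additive constant.

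We have not shown that the exact coefficient can be attained efficiently, or without a bound on the separation. The results also do not cover strong negative correlation with four or more channels, where the myopic policy need not be optimal.

## References

[1] W. Dai, Y. Gai, and B. Krishnamachari, "Online learning for multi-channel opportunistic access over unknown Markovian channels," *IEEE SECON*, 2014.

[2] Q. Zhao, B. Krishnamachari, and K. Liu, "On myopic sensing for multi-channel opportunistic access: structure, optimality, and performance," *IEEE Transactions on Wireless Communications*, vol. 7, no. 12, 2008.

[3] S. Ahmad, M. Liu, T. Javidi, Q. Zhao, and B. Krishnamachari, "Optimality of myopic sensing in multi-channel opportunistic access," *IEEE Transactions on Information Theory*, vol. 55, no. 9, 2009.

[4] S. Ahmad and M. Liu, "Multi-channel opportunistic access: a case of restless bandits with multiple plays," arXiv:0910.1954, 2009.

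[5] G. Koole, Z. Liu, and R. Righter, "Optimal transmission policies for noisy channels," *Operations Research*, vol. 49, no. 6, 2001.

[6] K. Wang, L. Chen, Q. Liu, and K. Al Agha, "On optimality of myopic policy for restless multi-armed bandit problem with non i.i.d. arms and imperfect detection," arXiv:1205.5375, 2012.

[7] W. Dai, Y. Gai, B. Krishnamachari, and Q. Zhao, "The non-Bayesian restless multi-armed bandit: a case of near-logarithmic strict regret," arXiv:1109.1533, 2011.

[8] S. Filippi, O. Cappé, and A. Garivier, "Regret bounds for opportunistic channel access," arXiv:0908.0319, 2009.

[9] R. Ortner, D. Ryabko, P. Auer, and R. Munos, "Regret bounds for restless Markov bandits," *ALT*, 2012.

[10] C. Tekin and M. Liu, "Learning of uncontrolled restless bandits with logarithmic strong regret," arXiv:1107.4042.

[11] O. Barak, T. Gafni, S. Ginzach, and K. Cohen, "Learning the myopic policy in restless bandits with unknown Markovian dynamics," arXiv:2612.03635, 2026.

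[12] S. Wang, H. Liu, P. H. Gomes, and B. Krishnamachari, "Deep reinforcement learning for dynamic multichannel access in wireless networks," arXiv:1802.06958, 2018.

[13] T. Gafni, M. Yemini, and K. Cohen, "Learning in restless bandits under exogenous global Markov process," *IEEE Transactions on Signal Processing*, vol. 70, 2022.

[14] K. Greenewald, A. Tewari, S. Murphy, and P. Klasnja, "Action centered contextual bandits," *NeurIPS*, 2017.

[15] J. Zimmert and Y. Seldin, "Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits," *Journal of Machine Learning Research*, vol. 22, 2021.

[16] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Advances in Applied Mathematics*, vol. 6, 1985.

[17] T. L. Graves and T. L. Lai, "Asymptotically efficient adaptive choice of control laws in controlled Markov chains," *SIAM Journal on Control and Optimization*, vol. 35, no. 3, 1997.

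[18] P. Grünwald, R. de Heide, and W. Koolen, "Safe testing," *Journal of the Royal Statistical Society, Series B*, vol. 86, 2024.
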